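# Local PageRank Estimation in Small Space: A Tight Time–Space Tradeoff for Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang (KDD '24) showed that on undirected graphs, plain random walks from the target estimate its PageRank score in the optimal time $O(m^{1/2})$, using a constant number of memory words. On directed graphs the optimal time is $\Theta(n^{1/2}m^{1/4})$ (STOC '24), but the algorithm attaining it stores polynomially many nodes. We prove that this memory is necessary. In the arc-centric graph access model with $S$ bits of working memory, the worst-case complexity of local PageRank estimation on directed graphs is

$$\widetilde\Theta\left(n/S+n^{1/2}m^{1/4}\right).$$

In particular, with polylogarithmic memory, no algorithm beats the $O(n)$-time Monte Carlo method by more than a polylogarithmic factor, even on graphs with $O(n)$ edges. The lower bound is unconditional. It allows adaptive and repeated queries, arbitrary encodings of the memory, and unlimited computation between queries. The upper bound comes from a short algorithm, `FlushPush`.

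## 1 Introduction

PageRank is a standard measure of node centrality. In *local* PageRank estimation, we are given a target node $t$ in a graph with $n$ nodes and $m$ edges. The task is to approximate its score $\pi(t)$ within a factor $1\pm\varepsilon$, with probability $1-p_f$, while reading little of the graph. We treat $\varepsilon$, $p_f\le 1/3$ and the teleport probability $\alpha$ as constants.

For undirected graphs, Wang [1] gave an algorithm that is both simple and optimal. `BackMC` runs independent random walks from $t$ and keeps one running sum. It needs $O(m^{1/2})$ time and $O(1)$ words. This paper asks whether anything so simple can be optimal on directed graphs.

**Theoretical Motivations.** Two questions drive [1]: why are undirected graphs easier than directed ones, and when is plain random-walk sampling the best method? Query complexity answers these only in part. On directed graphs the optimal algorithm [2] builds a large table by searching backward from $t$, then looks up forward walks in it. Existing lower bounds do not say whether the table is needed. There is reason for doubt, since other meet-in-the-middle searches, such as collision finding, can run with almost no memory [3].

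**Practical Significance.** Local algorithms are meant for graphs held on a remote server or in shared read-only storage. There the private memory used by each estimate limits how many estimates can run at once. It is useful to know how much time a given amount of memory saves.

### 1.1 Our Contributions

- We show that any algorithm with $S\le n^{1/3}$ bits of memory needs $\Omega(n/(S\log^5 n))$ queries on directed graphs, even when $m=O(n)$ (Theorem 2). For sparse graphs and polylogarithmic memory, this raises the lower bound from $\Omega(n^{3/4})$ to $\widetilde\Omega(n)$. On sparse undirected graphs, `BackMC` takes $O(n^{1/2})$ time with the same memory.
- We give an algorithm with $O(b)$ words of memory and expected time $\widetilde O(n/b+b\sqrt m)$, for any $1\le b\le n$ (Theorem 1).
- Together with [2], these results determine the whole tradeoff up to logarithmic factors (Corollary 3). With small memory, independent random walks are therefore optimal in both settings, up to such factors. They should start at the target on undirected graphs, and at random nodes on directed graphs.

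## 2 Preliminaries

Graphs are directed and have no parallel edges. Self-loops are allowed, and every node has a child. We write $\mathcal N_{\rm in}(v)$ for the parents of $v$, and $d_{\rm in}(v)$, $d_{\rm out}(v)$ for its degrees. We write $[N]=\{1,\dots,N\}$ and $\log=\log_2$. A tilde hides factors polylogarithmic in $n$.

### 2.1 PageRank

An $\alpha$-discounted walk stops with probability $\alpha$ before each step, and otherwise moves to a uniform child. Let $\pi(u,v)$ be the probability that such a walk from $u$ stops at $v$. The PageRank score is $\pi(v)=\frac1n\sum_u\pi(u,v)$. It satisfies

$$\pi(v)=\frac{\alpha}{n}+\sum_{u\in\mathcal N_{\rm in}(v)}\frac{(1-\alpha)\pi(u)}{d_{\rm out}(u)}\ \ge\ \frac\alpha n. \tag{1}$$

### 2.2 Computational Model

We use the arc-centric model of [1, 2, 4]. The oracle answers $\mathrm{indeg}(v)$, $\mathrm{outdeg}(v)$, $\mathrm{parent}(v,i)$ and $\mathrm{child}(v,i)$. It also answers $\mathrm{jump}()$, which returns a fresh uniform node. Identifiers have $O(\log n)$ bits, and a queried node must be $t$ or a node returned earlier. The values $n$ and $m$ are known.

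For the lower bound, an algorithm has *$S$ bits of memory* if it carries at most $S$ bits from one query to the next. Its computation is unrestricted. It also has free access to the number of the current query and to an arbitrarily long random string, which it may reread. The upper bound is in the RAM model.

## 3 Related Work

| Method | Graphs | Time | Memory |
|---|---|---|---|
| `BackMC` [1] | undirected | $O(\min(d_t,m^{1/2})/d_{\min})$ | $O(1)$ words |
| Monte Carlo [5] | directed | $O(n)$ | $O(1)$ words |
| Bressan et al. [4] | directed | $\widetilde O(n^{2/3}m^{1/6})$ | unrestricted |
| `BiPPR` [6, 2] | directed | $O(n^{1/2}m^{1/4})$ | unrestricted |
| Lower bound [2] | directed | $\Omega(n^{1/2}m^{1/4})$ | unrestricted |
| **`FlushPush` (ours)** | directed | $\widetilde O(n/S+n^{1/2}m^{1/4})$ | $S$ bits |
| **Lower bound (ours)** | directed | $\widetilde\Omega(n/S)$ | $S$ bits |

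*Table 1: Worst-case bounds for estimating $\pi(t)$. Here $d_t$ is the degree of $t$ and $d_{\min}$ is the minimum degree.*

Earlier work falls into three groups.

The first group studies PageRank without a memory limit. Wang, Wei, Wen and Yang [2] proved that $\Theta(n^{1/2}m^{1/4})$ is the worst-case complexity on directed graphs with $\Theta(n)$ nodes and $\Theta(m)$ edges. Thorup and Wang [7] proved that an adaptive bidirectional estimator is instance-optimal, up to logarithms, on a class containing all sparse graphs. Bertram and Jensen [8] gave tight bounds for undirected graphs under several query sets. We know of no lower bound for local PageRank estimation that depends on working memory.

The second group proves memory lower bounds when the input arrives as random samples. It includes the needle problem [9, 10] and the random-query model [11, 12]. In the latter model, Garg, He and Papakonstantinou [13] obtained a memory–query tradeoff for correlation clustering. In these models the algorithm does not choose what to read, whereas ours may also reread a fixed input adaptively. Hao, Huang and Liu [14] proved a memory lower bound with adaptive queries and short output, for a nested collision problem designed for that purpose.

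The third group studies inversion of a fixed random table with advice [15, 16]. We borrow from it the method of bounding a $k$-th moment in order to tolerate about $k$ bits of advice, as in the multi-instance games of [17].

Our proof also uses three known devices: paired samples with hidden selector bits [18], top trading cycles [19], and a dyadic decomposition of time [20].

## 4 Algorithm

**Theorem 1.** *For every integer $1\le b\le n$, a $(1\pm\varepsilon)$-approximation of $\pi(t)$ can be computed with probability at least $1-p_f$, using $O(b)$ words and expected time $\widetilde O(n/b+b\sqrt m)$.*

`FlushPush` performs backward pushes [21] and keeps the residues in a Misra–Gries table [22]. Whenever the table discards a vector $z$, forward walks immediately estimate $\langle z,\pi\rangle=\sum_u z(u)\pi(u)$. The parameter $\delta$ is a guess for $\pi(t)$. Zero entries are deleted from tables.

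```
FlushPush(t, b, δ)
 1  λ ← 8/(ε² p_f δ);  ρ ← nδ/b;  est ← 0;  r ← {t ↦ 1}
 2  while r is not empty:
 3      z ← the entries of r below ρ;  Flush(z);  r ← r − z
 4      r' ← empty table
 5      for each v in r:                              // push v
 6          est ← est + α·r(v)/n
 7          for each parent u of v:
 8              r'(u) ← r'(u) + (1−α)·r(v)/d_out(u)
 9              if r' has b+1 entries:
10                  z ← min(r') on each of these b+1 nodes
11                  Flush(z);  r' ← r' − z
12      r ← r'
13  return est

Flush(z)                                              // nothing if z = 0
 1  ζ ← max(z);  round λζ randomly to a neighboring integer, with mean λζ
 2  run that many α-discounted walks, each from jump()
 3  for each endpoint u:  est ← est + z(u)/(λζ)
```

We call `FlushPush` with $\delta=1,\frac12,\frac14,\dots$ and output the first estimate that is at least $\delta$.

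### 4.1 Analysis

If $\delta\le\alpha/n$, then $t$ is pushed and the estimate is at least $\delta$. So every call has $\delta\ge\alpha/(2n)$. Each round of the while loop multiplies the largest residue by at most $1-\alpha$. Hence a call has $O(\log n)$ rounds.

**Accuracy.** The tables evolve deterministically. Applying (1) at every push gives

$$\pi(t)=\sum_{\text{pushes}}\frac{\alpha\, r(v)}{n}+\sum_{\text{flushes}}\langle z,\pi\rangle. \tag{2}$$

The estimate is therefore unbiased. Its random part is a sum of independent variables in $[0,1/\lambda]$, so its variance is at most $\pi(t)/\lambda$. Chebyshev's inequality gives two bounds.

- A call with $\delta\ge2\pi(t)$ ends the search with probability at most $p_f\pi(t)/(2\delta)$.
- A call with $\delta<2\pi(t)$ errs by more than $\varepsilon\pi(t)$ with probability at most $p_f\delta/(8\pi(t))$.

Each of the two geometric series sums to at most $p_f/2$.

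**Cost.** All mass that enters a table is eventually pushed or flushed. By (1) and (2), this mass totals at most $n\pi(t)/\alpha$.

Each flush in line 11 removes mass $(b+1)\zeta$. These flushes thus use $O(\frac nb\cdot\frac{\pi(t)}\delta)$ walks in expectation. Line 3 uses $O(\lambda\rho)=O(n/b)$ expected walks per round.

Put $a_v=\sum_{u\in\mathcal N_{\rm in}(v)}1/d_{\rm out}(u)$. As in [1, 2], Cauchy–Schwarz gives $d_{\rm in}(v)\le\sqrt{ma_v}\le\sqrt m(1+a_v)$. A push at $v$ consumes mass at least $\rho$ and creates mass at least $(1-\alpha)\rho a_v$. Therefore

$$\sum_{\text{pushes}}\big(1+d_{\rm in}(v)\big)=O\Big(\sqrt m\cdot\frac{n\pi(t)}{\rho}\Big)=O\Big(b\sqrt m\cdot\frac{\pi(t)}\delta\Big).$$

A search tree and a heap with a common offset implement each table operation in $O(\log n)$ amortized time. So one call takes expected time $\widetilde O\big((n/b+b\sqrt m)(1+\pi(t)/\delta)\big)$. A call with $\delta\le\pi(t)/2$ fails to end the search with probability at most $1/4$, while the cost bound only doubles from call to call. This proves the time bound.

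Finally, we may round the amounts in line 8 down to multiples of $n^{-5}$. This changes (2) by $o(1/n)$, so $O(\log n)$-bit words suffice. ∎

### 4.2 Comparison with Previous Methods

With $b=1$ we recover the Monte Carlo bound, and with $b=\lceil n^{1/2}/m^{1/4}\rceil$ the bound of [2], both up to logarithms. `BiPPR` keeps its whole residue vector until the walks begin. `FlushPush` interleaves the two stages, so each discarded residue is evaluated once and then forgotten.

## 5 Lower Bounds

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $\Gamma\ge1$. Let $n$ be large, $n\le m\le n^2$ and $\log n\le S\le n^{1/3}$. Suppose an algorithm with $S$ bits of memory estimates $\pi(t)$ within a factor $\Gamma$, with probability at least $2/3$, on directed graphs with $\Theta(n)$ nodes and $\Theta(m)$ edges. Then on some such graph it makes $\Omega(n/(S\log^5n))$ queries in expectation.*

**Corollary 3.** *Let $S\ge C\log n$ for a large enough constant $C$. With $S$ bits of memory, the worst-case time and query complexities of local PageRank estimation on directed graphs are both $\widetilde\Theta(n/S+n^{1/2}m^{1/4})$.*

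*Proof.* For the upper bound, use Theorem 1 with $b=\Theta(\min(S/\log n,\ n^{1/2}/m^{1/4}))$. For the lower bound, combine Theorem 2 with the $\Omega(n^{1/2}m^{1/4})$ query bound of [2], which dominates when $S>n^{1/3}$. ∎

We first sketch the proof of Theorem 2. The parents of $t$ form an unsorted list of *items*. Jumps lead to random items outside this list, except possibly for one *planted* item that is in the list. If the planted item exists, $\pi(t)$ is large.

A small memory soon forgets almost every sample. The difficulty is to show that it also forgets the planted samples, although it may hold an arbitrary summary of the list and may keep probing it. Sections 5.1 and 5.2 reduce the theorem to a game. Sections 5.3 to 5.5 prove that planted samples are forgotten. Section 5.6 shows that forgotten samples have little total effect on the output.

### 5.1 A Game

Let $N$ be a large power of two, and let $s$ be an integer with $\log N\le s\le N^{3/4}$. Let $k$ be the power of two in $[6s,12s)$. Put

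$$M=N/k,\qquad \eta=\frac1{64k\log N},\qquad R=\Big\lceil \frac{2\ln N}{\eta}\Big\rceil .$$

Let $L=2^h$ be the largest power of two that is at most $N/(4R)$. Then $L=\Theta(M/\log^2N)$ and $h+1\le\log N$.

A *list* is an injective partial map from *cells* $[N]$ to *items* $[N]$. We view it as a set of entries (cell, item). Let $x$ be a uniformly random list with $M$ entries. Let $A$ be its set of items, and let $B=[N]\setminus A$. A *token* is a pair $(j,a)\in[N]\times[k]$, and $j$ is its item. There are two worlds.

- In the **null world**, the *active* tokens are $B\times[k]$.
- In the **planted world**, a uniform $y^-\in B\times[k]$ is made inactive, and an independent uniform $y^+\in A\times[k]$ is made active.

A *machine* is deterministic and has at most $2^s$ states. It runs for $T'$ steps, grouped into *phases* of $L$ steps. Its state includes its position in this schedule.

In a step, the state names a cell to *probe*. The next state depends on the current state, the content of that cell, and a fresh uniform active token.

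After each phase the machine makes a *consultation*. It names a pair $(j,a)\in[N]\times\{0,\dots,k\}$ and learns one bit. If $a=0$, the bit says whether $j\in A$. Otherwise it says whether $(j,a)$ is active. At the end the machine accepts or rejects.

**Proposition 4.** *Let $\xi=T's\log^4N/N^2\le1$. The acceptance probabilities in the two worlds differ by $O(\sqrt\xi)$.*

### 5.2 Hard Instances

We derive Theorem 2 from Proposition 4. Take $N=\Theta(\sqrt n)$ and $s=\Theta(S\log n)$, the latter with a large enough constant. Fix an integer $\gamma>4\Gamma^2/(1-\alpha)^3$. Call each pair $(j,a)\in[N]\times\{0,\dots,k\}$ a *lock*, and give it an independent uniform *key* $\beta(j,a)\in[M]$.

**The graph.** The *fixed nodes* are the target $t$, item nodes $v_j$ and hubs $e_b$ for $j,b\in[N]$, sinks $z_{j,b}$ for $j,b\in[N]$, and sinks $z'_{j,b}$ for $j\in[N]$, $b\in[M]$. The only out-edge of $t$ or of a sink is a self-loop.

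Initially, the $j$-th child of $e_b$ is $v_j$, the $b$-th parent of $v_j$ is $e_b$, and the $b$-th child of $v_j$ is $z'_{j,b}$. We then make three changes.

1. For $j\in A$, child number $\beta(j,0)$ of $v_j$ becomes $t$.
2. If cell $c$ is occupied, the $c$-th parent of $t$ is $v_{x(c)}$. Otherwise it is $e_c$, which receives $t$ as child number $N+1$. Parent number $N+1$ of $t$ is $t$.
3. For each active token $y=(j,a)$, add a *collector* $w_y$ whose only child is $v_j$. Add $\gamma M$ *leaves* whose only child is $w_y$. With $b=(a-1)M+\beta(j,a)$, the $b$-th parent of $v_j$ becomes $w_y$, and the $j$-th child of $e_b$ becomes $z_{j,b}$.

Identifiers are the names just given, with a leaf named by its token and its index. To reach $\Theta(m)$ edges, add a disjoint complete digraph on $\lceil\sqrt m\rceil$ further fixed nodes. All these graphs have the same number $n'=\Theta(n)$ of nodes and the same number of edges.

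In the null world, only $t$, the $M$ listed item nodes and the $N$ hubs can reach $t$. Their values $\pi(\cdot,t)$ are at most $1$, $1/M$ and $2/N$ respectively. So $n'\pi(t)\le4$. In the planted world, the leaves of $w_{y^+}$ give $n'\pi(t)\ge\gamma(1-\alpha)^3>4\Gamma^2$.

The algorithm thus distinguishes the worlds with advantage at least $1/3$. Stop it after $T$ queries, where $T$ is 20 times its worst-case expected number. The advantage remains at least $1/3-1/10$. We may assume $T\le n$.

**The queries.** Each query is of one of four kinds.

- *List queries.* The queries $\mathrm{parent}(t,c)$, $\mathrm{outdeg}(e_c)$ and $\mathrm{child}(e_c,N+1)$, for $c\in[N]$, are answered by probing cell $c$.
- *Lock queries.* The query $\mathrm{child}(v_j,b')$ and all queries on $z'_{j,b'}$ *try key $b'$* on lock $(j,0)$. For $b=(a-1)M+b'$ with $b'\in[M]$, the queries $\mathrm{parent}(v_j,b)$, $\mathrm{child}(e_b,j)$ and all queries on $z_{j,b}$ try key $b'$ on lock $(j,a)$. A wrong key gets the answer from the initial graph. The right key *opens* the lock, and the answer is then determined by the query and the lock's consultation bit.
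- *Jumps.* A jump returns a fixed node, or else a collector or leaf of a uniform active token. We move all its randomness except the token into the algorithm's random string.
- *Other queries.* Their answers are determined by the query itself. This includes queries on collectors and leaves, since a queried node has been returned earlier and so exists.

**Few locks are opened.** Put $\Lambda=S+2\lceil\log n\rceil$. Split the queries into windows of length $\lfloor\Lambda M/6\rfloor$. Fix all randomness except the keys, and fix a window and a memory content at its start.

The times at which the first $\Lambda$ distinct locks of the window are first opened determine the execution up to the last of these times. Indeed, at any other time, a tried key is right exactly when it is the key already found for that lock. These times therefore determine $\Lambda$ keys. So $\Lambda$ distinct locks are opened with probability at most

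$$\binom{\lfloor\Lambda M/6\rfloor}{\Lambda}M^{-\Lambda}\le2^{-\Lambda}.$$

Take a union bound over windows and memory contents. With probability at least $1-1/n$, every window opens fewer than $\Lambda$ locks.

**The machine.** The machine has the keys and the random string built in, and simulates one query per step. It caches the bits of the locks opened in the current window. When an uncached lock is opened, it idles until the phase ends and consults that lock. It rejects if the cache reaches $\Lambda$ locks. In situations that cannot arise in either world, its behavior is arbitrary.

The machine has $2^{O(S\log n)}\le 2^s$ states. It idles in $O(T/M+\Lambda)$ phases, so $T'=O(T+\Lambda L)=O(T+N)$. By averaging, some choice of keys and random string gives it advantage at least $1/5$. Proposition 4 then gives $T'=\Omega(n/(S\log^5n))$. Since $N$ is of smaller order, Theorem 2 follows. ∎

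**Remark.** The theorem also holds if the algorithm may guess identifiers, with invalid guesses reported as such. Relabel the $O(n)$ possible nodes by a random injection into $[n^3]$, and build it into the machine. With probability $1-O(1/n)$, none of $n$ queries names a possible node other than $t$ that was not returned earlier.

### 5.3 Ordinary Tokens Are Forgotten

A *local run* $\sigma_0=\sigma,\sigma_1,\dots$ follows the machine from state $\sigma$ to the end of the current phase. It then stays in that state and probes nothing. It makes no consultation, so it is defined for any list and any token sequence. Unless stated otherwise, the list is $x$ and the tokens are uniform in $B\times[k]$.

For $0\le i\le h$, let $P_i^\sigma$ be the law of $\sigma_{2^i}$. Let $P_i^{\sigma,y}$ be its law when the first token is replaced by $y$. With $\kappa=2\log N$, define the *excess*

$$g_i(\sigma,y)=\sum_o\big(P_i^{\sigma,y}(o)-\kappa P_i^\sigma(o)\big)_+\ \in[0,1].$$

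It measures how much of $y$ is remembered after $2^i$ steps. Applying one Markov kernel to both laws cannot increase the excess, so $g_i\le g_{i-1}$.

Let $g_i(\sigma,j)$ be the average of $g_i(\sigma,y)$ over the $k$ tokens of item $j$. For a set $J$ of cells, put

$$G_i(\sigma,j;J)=\mathbb E\sum_{u<2^i}\mathbf 1[\sigma_0,\dots,\sigma_{u-1}\text{ probe no cell of }J]\cdot g_i(\sigma_u,j).$$

The next lemma bounds $G_i$ by quantities that depend on only a part $W$ of the list.

**Lemma 5.** *Fix $\sigma$, $\ell=2^i\le L$ and a set $U$ of items. For every list $W$ there are nonnegative numbers $p(W,j)$ and $q(W,j,c)$, for $j\in U$ and $c\in[N]$, with the following properties.*

*(a) For uniform $j\in U$, we have $\mathbb E\,p(W,j)\le\bar p:=36s$ and $\mathbb E\sum_cq(W,j,c)\le\bar q:=150s\ell\log N$.*

*(b) Let $x\supseteq W$ be any list with $M$ entries such that $B\subseteq U$ and $|U\setminus B|\le k$. Let $J'$ be the set of cells of $x\setminus W$, and let $J\supseteq J'$. Then*

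$$G_i(\sigma,j;J)\le p(W,j)+\sum_{c\in J'}q(W,j,c).$$

*Proof.* For each time $u<2\ell$, draw a pair of independent uniform tokens from $U\times[k]$ and a fair bit $\chi_u$. Perform the local run from $\sigma$ on the list $W$, feeding at time $u$ the token selected by $\chi_u$.

Fix $u<\ell$ and $0\le d\le i$. Condition on all pairs and on $\chi_0,\dots,\chi_u$. Let $\mu$ be the conditional law of $\sigma_{u+2^d}$, and let $\mu'$ be the same law with $\chi_u$ flipped. Call $u$ *heavy at scale $d$* if $\mu(\sigma_{u+2^d})>2\mu'(\sigma_{u+2^d})$.

When $u$ is heavy, the posterior of $\chi_u$ given the pairs, the earlier bits and $\sigma_{u+2^d}$ puts more than $2/3$ on one value. Pinsker's inequality gives

$$\Pr[u\text{ heavy at scale }d]\le18\,I(\chi_u;\sigma_{u+2^d}\mid\text{pairs},\chi_{<u}).$$

For $u$ in a block $[v,v+2^d)$, data processing lets us replace $\sigma_{u+2^d}$ by $\sigma_{v+2^d}$. By the chain rule, the information terms of the block then sum to at most $s$. Hence

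$$\sum_{u<\ell}\Pr[u\text{ heavy at scale }d]\le18s\ell/2^d. \tag{3}$$

Say that $u$ *survives* if it is heavy at every scale $d\le i$. In that case put $\Pi_u=\emptyset$.

Otherwise let $d$ be the first scale at which $u$ is not heavy. Draw a *twin* run of $2^d$ steps from $\sigma_u$, with $\chi_u$ flipped and fresh later bits, conditioned to end at $\sigma_{u+2^d}$. Let $\Pi_u$ be the set of cells probed during these $2^d$ steps by the run or by its twin.

Let $\Pr_{u,j}$ denote probability conditioned on the token fed at time $u$ having item $j$. Define

$$p(W,j)=2\sum_{u<\ell}\Pr\nolimits_{u,j}[u\text{ survives}],\qquad q(W,j,c)=2\sum_{u<\ell}\Pr\nolimits_{u,j}[c\in\Pi_u].$$

Inequality (3) at $d=i$ gives the bound on $p$. It also gives

$$\sum_u\mathbb E|\Pi_u|\le2\ell+\sum_{d=1}^i2^{d+1}\cdot\frac{18s\ell}{2^{d-1}},$$

which proves (a).

For (b), condition on $\sigma_u$, the fed token $y$, its partner $y'$ and the later pairs. Consider running $\ell$ steps from $\sigma_u$ **on the list $x$**, with fair later bits. Let $X$ and $X'$ be the laws of the resulting state when the first token is $y$ and $y'$ respectively.

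Let $E_d$ be the event that $d$ is the first non-heavy scale and $\Pi_u\cap J'=\emptyset$. For every state $o$,

$$\Pr[E_d,\ \sigma_{u+2^d}=o]\le2\mu'(o)\Pr[\text{the twin avoids }J'\mid o].$$

A run that avoids $J'$ is the same on $W$ and on $x$. So the right side is at most twice the probability that the run on $x$ with first token $y'$ is at $o$ after $2^d$ steps.

On $E_d$ the run with first token $y$ also agrees with its copy on $x$ for $2^d$ steps, and the later bits are independent of $E_d$. So the part of $X$ arising from $E_d$ is pointwise at most $2X'$. Since $2(i+1)\le\kappa$,

$$\sum_o\big(X(o)-\kappa X'(o)\big)_+\le\Pr[u\text{ survives}]+\sum_{c\in J'}\Pr[c\in\Pi_u]. \tag{4}$$

Now draw all tokens other than $y$ from $B\times[k]$. Averaging over $y'$ and the later pairs turns $X$ and $X'$ into $P_i^{\sigma_u,y}$ and $P_i^{\sigma_u}$. By convexity, $g_i(\sigma_u,y)$ is at most the average of the right side of (4).

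A prefix that avoids $J$ reaches the same $\sigma_u$ on $W$ and on $x$. We may therefore run the prefix on $W$ and drop the indicator in $G_i$. Finally, change the law of the at most $4\ell$ other tokens from $B\times[k]$ back to $U\times[k]$. This costs a factor of at most $(1+2k/N)^{4\ell}\le2$. Summing over $u$ proves (b). ∎

Taking $W=x$, $U=B$ and $J=\emptyset$ gives, for every $x$, $\sigma$ and $i$,

$$\mathbb E_{j\in B}\,G_i(\sigma,j;\emptyset)\le36s. \tag{5}$$

The next two sections prove a similar bound for $j\in A$.

### 5.4 A Moment Bound

For a set $D$ of cells, define

$$Y_i(D,\sigma)=\sum_{(c_1,\dots,c_k)}\ \prod_{r=1}^kG_i\big(\sigma,x(c_r);\{c_1,\dots,c_k\}\big).$$

The sum is over ordered tuples of distinct occupied cells of $D$.

We use two kinds of sets $D$, each produced by a *scan* that makes at most $H$ probes.

- $D=[N]$, with $H=N$.
- $D=D_i(\sigma')$, the cells probed by $R$ independent local runs of $2^{i+1}$ steps from a state $\sigma'$. Here $H=2^{i+1}R\le N/2$.

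In both cases, once the scan's tokens are fixed, each probe is determined by the contents of the earlier ones.

**Lemma 6.** *For fixed $i,\sigma,\sigma'$ and either kind of $D$, the expectation over $x$ and the scan satisfies*

$$\big(\mathbb E\,Y_i(D,\sigma)\big)^{1/k}=O\big(sH/k+s2^i\log N\big).$$

*Proof.* Assume $k\le M$, since otherwise $Y_i=0$. Choose a uniform ordered tuple of distinct entries $(c_r,j_r)_{r\le k}$ of $x$. Let $x^-$ be the rest of the list, and let $U$ be the set of items not in $x^-$. Write $G_r=G_i(\sigma,j_r;\{c_1,\dots,c_k\})$. Then

$$\mathbb E\,Y_i\le M^k\,\mathbb E\Big[\mathbf 1[\text{all }c_r\in D]\prod_rG_r\Big]. \tag{6}$$

Condition on $x^-$. For $Q\subseteq[k]$, let $W_Q$ be $x^-$ together with the entries indexed by $Q$. Lemma 5 gives

$$G_r\le p(W_Q,j_r)+\sum_{r'\notin Q}q(W_Q,j_r,c_{r'}). \tag{7}$$

*Step 1: expand the product along cycles.* Fix an outcome in which all $c_r\in D$ and all $G_r>0$. Start from $Q=\emptyset$ and repeat the following round until $Q=[k]$.

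1. Let $a(Q)$ be the first position at which the scan probes a cell $c_{r^*}$ with $r^*\notin Q$. The scan on $W_Q$ probes this same cell at position $a(Q)$.
2. Each $r\notin Q$ independently picks a term on the right of (7), with probability proportional to its value. That probability is at most the value divided by $G_r$.
3. If $r$ picks the term of $r'$, it points to $r'$. If it picks $p$, it is *marked* and points to $r^*$.
4. The pointers contain a cycle, possibly a loop. Choose one by a fixed rule and add its members to $Q$.

A cycle has at most one marked member, because all marked indices point to $r^*$.

The *record* of this process lists the cycles in order, their marked members, and the position $a(Q)$ for each marked cycle. These positions strictly increase, because a marked cycle contains $r^*$. So there are at most $k!\,4^k\binom Hb$ records with $b$ marks.

Give a record one factor for each $r$. Let $r'$ be the successor of $r$ in its cycle, and let $Q$ be the union of the earlier cycles. If $r$ is unmarked, its factor is $q(W_Q,j_r,c_{r'})$. If $r$ is marked, its factor is

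$$p(W_Q,j_r)\cdot\mathbf 1[\text{the scan on }W_Q\text{ probes }c_{r'}\text{ at the recorded position}].$$

The *weight* of the record is the product of its factors. A record occurs with probability at most its weight divided by $\prod_rG_r$. These probabilities sum to one, so

$$\mathbf 1[\text{all }c_r\in D]\prod_rG_r\le\sum_{\text{records}}\text{weight}. \tag{8}$$

*Step 2: average each weight.* Pass to the law in which the pairs $(c_r,j_r)$ are independent and uniform in $[N]\times U$, and the scan's tokens are independent and uniform in $U\times[k]$. Set a factor to zero if its $W_Q$ is not a list. Relative to this law, the true law has density at most

$$(1-1/k)^{-2k}\,(1+2k/N)^{N/2}\le(2e)^k.$$

Fix a record and the scan's tokens. Integrate the cycles from last to first. Once the earlier cycles are given, $W_Q$ is fixed. Each cell of the current cycle occurs in exactly one of its factors, and so does each item.

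Average first over these cells and then over these items. By Lemma 5(a), an unmarked member contributes at most $\bar q/N$, and a marked member at most $\bar p/N$. With (6) and (8),

$$\mathbb E\,Y_i\le\Big(\frac{8eM}N\Big)^k\sum_{b=0}^k k!\binom Hb\bar p^{\,b}\bar q^{\,k-b}\le\Big(\frac{8e}{k}\big(H\bar p+k\bar q\big)\Big)^k.\qquad∎$$

Let $C_1$ be a large constant. Call $D$ *$i$-tame* if $Y_i(D,\sigma)\le(C_1s2^i\log^2N)^k$ for all $\sigma$. Subsets of an $i$-tame set are $i$-tame. Call $x$ *good* if the following hold for all $i\le h$ and all states $\sigma$:

- $Y_i([N],\sigma)\le(C_1sM)^k$;
- $D_i(\sigma)$ is $i$-tame with probability at least $1-N^{-2}$.

Recall that $R=O(k\log^2N)$. By Lemma 6 and Markov's inequality, each single bound on $Y_i$ fails with probability at most $2^{-k}$. A union bound and a second use of Markov's inequality give

$$\Pr[x\text{ is not good}]\le(h+1)(2^s+N^22^{2s})2^{-k}\le2N^{-2}\log N. \tag{9}$$

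Goodness covers all states at once. So from now on the state may depend arbitrarily on $x$.

### 5.5 Planted Tokens Are Forgotten

We first count each listed item only until its own cell is probed. Put

$$F_i(D)=\max_\sigma\sum_{\text{occupied }c\in D}G_i(\sigma,x(c);\{c\}).$$

**Lemma 7.** *Let $x$ be good. Then $F_i(D)=O(s2^i\log^3N)$ for every $i$-tame set $D$. Moreover, $F_i([N])=O(sM+s2^i\log^3N)$.*

*Proof.* Let $D$ be any set, let $\ell=2^i$, and let $\sigma$ attain $F=F_i(D)$. Abbreviate $G(c;J)=G_i(\sigma,x(c);J)$ and $G(c)=G(c;\{c\})$. Call a cell *popular* if, with probability at least $\eta$, one of $\sigma_0,\dots,\sigma_{\ell-2}$ probes it.

*Popular cells.* There are none if $i=0$. If $i\ge1$, the set $D_{i-1}(\sigma)$ misses some popular cell with probability at most $Ne^{-\eta R}\le1/N$. Since $x$ is good, some $(i-1)$-tame set $D'$ contains all popular cells. Split the $\ell$ steps into two halves and use $g_i\le g_{i-1}$. This shows that popular cells contribute at most $2F_{i-1}(D')$ to $F$.

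*Unpopular cells.* Let $Z$ be the sum of $G(c)$ over the unpopular occupied cells of $D$. We claim that

$$Z\le32k\eta F+16k\ell+16\,Y_i(D,\sigma)^{1/k}. \tag{10}$$

We may assume that $Z$ exceeds each of the first two terms. For any unpopular cell $c'$,

$$\sum_{\text{occupied }c\in D}\big(G(c)-G(c;\{c,c'\})\big)\le\eta F. \tag{11}$$

Indeed, the left side counts only times after the first probe of $c'$. That probe occurs with probability less than $\eta$. By the Markov property and the maximality of $F$, the expected contribution after it is at most $F$.

Draw $2k$ independent unpopular occupied cells $c_r\in D$, each with law $G(c)/Z$. Let $J$ be their set. Call $r$ *fine* if $c_r$ differs from the other draws and $G(c_r;J)\ge G(c_r)/2$.

Since $G(c)\le\ell$, the first condition fails with probability at most $2k\ell/Z\le1/8$. By (11) and a union bound over the other draws,

$$\mathbb E\big[1-G(c_r;J)/G(c_r)\big]\le2k\eta F/Z\le1/16.$$

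So the second condition also fails with probability at most $1/8$. Hence, with probability at least $1/2$, at least $k$ indices are fine. By symmetry, the first $k$ are all fine with probability at least $4^{-k}/2$. Shrinking $J$ can only increase $G(c;J)$, so

$$Y_i(D,\sigma)\ge Z^k\cdot2^{-k}\cdot4^{-k}/2\ge(Z/16)^k.$$

This proves (10).

*The recursion.* We have $32k\eta=1/(2\log N)$. Adding the two contributions gives

$$\Big(1-\frac1{2\log N}\Big)F_i(D)\le16k2^i+16\,Y_i(D,\sigma)^{1/k}+2F_{i-1}(D'), \tag{12}$$

where the last term is absent for $i=0$. Let $\phi_i$ be the maximum of $F_i(D)/2^i$ over $i$-tame sets, and let $\phi_{-1}=0$. Then

$$\Big(1-\frac1{2\log N}\Big)\phi_i\le\phi_{i-1}+O(s\log^2N).$$

There are at most $\log N$ scales, so $\phi_i=O(s\log^3N)$. Applying (12) to $D=[N]$ gives the second claim. ∎

**Lemma 8.** *If $x$ is good, then $\mathbb E_{j\in A}\,G_i(\sigma,j;\emptyset)=O(s\log^2N)$ for all $\sigma$ and all $i\le h$.*

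*Proof.* We bound $\mathbb E\sum_{u<2^i}\sum_cg_i(\sigma_u,x(c))$, where $c$ ranges over occupied cells. The pairs $(u,c)$ in which $c$ is not probed before time $u$ contribute at most $F_i([N])$.

For any other pair, let $v<u$ be the time of the last probe of $c$ before $u$. In the dyadic tree on $[0,2^i)$, there are sibling blocks with $v$ in the left block and $u$ in the right block. Thus $c$ is probed in the left block, and is not probed in the right block before $u$.

Fix two sibling blocks of length $2^d$. Condition on the run through the left one, and let $D$ be the cells probed there. Since $g_i\le g_d$, the pairs assigned to these blocks contribute at most $F_d(D)$ in expectation.

The set $D$ is contained in a set distributed as $D_d(\sigma')$, where $\sigma'$ is the state at the start of the left block. So $D$ is $d$-tame except with probability $N^{-2}$. In all cases $F_d(D)\le2^dM$. By Lemma 7, the expected contribution is $O(s2^d\log^3N)$.

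Summing over blocks and scales gives $O(sM+s2^i\log^4N)$. Now divide by $M$ and use $2^i\le L=O(M/\log^2N)$. ∎

### 5.6 Proof of Proposition 4

Let $\sigma_\tau$ now denote the state before step $\tau$ of the full run in the **null** world. Given $x$, draw $y^+$ and $y^-$ independently of this run. All expectations below include $x$ and $y^\pm$.

Cut each phase into blocks of length $2^i$. By (5), (9) and Lemma 8, there is $w=O(s\log^2N)$ such that

$$\sum_\tau\mathbb E\,g_i(\sigma_\tau,y^\pm)\le wT'/2^i\qquad(0\le i\le h). \tag{13}$$

With the convention $g_{-1}=1$, this also holds for $i=-1$.

Given $x$ and $y^\pm$, let $f(\sigma)\in[0,1]$ be the acceptance probability from state $\sigma$ in the **planted** world. The *drift* at a state is the expected change of $f$ under one null transition, whether a step or a consultation. Let $\Delta$ be the expected sum of the absolute drifts along the null run. By telescoping, the two acceptance probabilities differ by at most $\Delta$.

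**Consultations.** The drift at a consultation is zero unless it names $y^+$ or $y^-$. The null run is independent of these tokens given $x$. So consultations contribute at most $(T'/L)\cdot2/(kM)=O(\xi)$ to $\Delta$.

**Steps.** Let $\theta=1/(k|B|)\le2/(kN)$. Let $\sigma^y$ be the successor of $\sigma$ on token $y$. The absolute drift at a step is

$$\theta\,\big|f(\sigma^{y^+})-f(\sigma^{y^-})\big|\le\theta. \tag{14}$$

We bound $|f(\sigma^y)-f(\sigma)|$ by removing the forgotten part of the law at each scale. Let $\mu_0$ be the point mass at $\sigma^y$. Put $\nu_i=\min(\mu_i,\kappa P_i^\sigma)$. Obtain $\mu_{i+1}$ by advancing $\mu_i-\nu_i$ through $2^i$ steps of the local run.

By induction $\mu_i\le P_i^{\sigma,y}$. Writing $g_i=g_i(\sigma,y)$, it follows that $\mu_i-\nu_i$ has mass at most $g_i$ and that $\nu_i$ has mass at most $g_{i-1}$.

By (14), advancing $\mu_i-\nu_i$ changes the integral of $f$ by at most $\theta2^ig_i$. Put $V_i(\sigma)=\sum_oP_i^\sigma(o)(f(o)-f(\sigma))^2$. Applying Cauchy–Schwarz to each $\nu_i$ gives

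$$|f(\sigma^y)-f(\sigma)|\le\sum_{i=0}^h\sqrt{\kappa\,g_{i-1}V_i(\sigma)}+\theta\sum_{i<h}2^ig_i+g_h. \tag{15}$$

**Squared increments.** Let $f_a$ and $f_b$ be the values of $f$ at the two ends of an interval of the null run. Then

$$(f_b-f_a)^2=f_b^2-f_a^2-2f_a(f_b-f_a).$$

Also, $|\mathbb E\,f_a(f_b-f_a)|$ is at most the expected absolute drift inside the interval. So over any partition of the run, the expected squared increments sum to at most $1+2\Delta$.

The quantity $V_i(\sigma_\tau)$ concerns an interval of at most $2^i$ steps starting at $\tau$. These intervals do not overlap when $\tau$ ranges over one residue class modulo $2^i$. Therefore

$$\sum_\tau\mathbb E\,V_i(\sigma_\tau)\le2^i(1+2\Delta). \tag{16}$$

**Summation.** Substitute (15) into (14) for both $y^+$ and $y^-$, and sum over $\tau$. Then apply Cauchy–Schwarz with (13) and (16):

$$\Delta\le O(\xi)+2\theta\Big((h+1)\sqrt{2\kappa wT'(1+2\Delta)}+\theta hwT'+\frac{wT'}L\Big).$$

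Since $\theta/L=O(\log^2N/N^2)$, we have $\theta wT'/L=O(\xi)$. Since $k\ge\log N$, we also have $\theta^2(h+1)^2\kappa wT'=O(\xi)$. Thus

$$\Delta=O\big(\xi+\sqrt{\xi(1+2\Delta)}\big).$$

As $\Delta$ is finite and $\xi\le1$, this gives $\Delta=O(\sqrt\xi)$. This proves Proposition 4 and completes the proof of Theorem 2. ∎

## 6 Conclusion

With $S$ bits of memory, local PageRank estimation on directed graphs takes $\widetilde\Theta(n/S+n^{1/2}m^{1/4})$ time. Reaching the optimal time therefore requires $\widetilde\Omega(n^{1/2}/m^{1/4})$ bits, whereas `BackMC` is optimal on undirected graphs with $O(1)$ words.

Two questions remain. The first is to close the polylogarithmic gap between our bounds. The second concerns the stronger model in which nodes are numbered $1,\dots,n$ and any number may be queried. There an algorithm can replay its random nodes. Our lower bound relies on each jump being fresh, so it does not cover that model.
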